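# Learning Marginal Product Bases from Two Designed Points per Subject at Nearly the One-Dimensional Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional functional data can often be represented by a few separable basis functions adapted to the data. The estimator proposed for such a marginal product basis needs every subject on a full grid, and it is only guaranteed to reach a stationary point. We show that two noisy observations per subject suffice, provided the analyst may place them in advance on a random axis-parallel slice of a $D$-fold product domain. For bounded or Gaussian fields, with no structural assumption on the covariance, we construct $K$ functions whose generalization error is at most $1+\varepsilon$ times that of the best $K$ separable functions, plus a remainder polynomial in $K$, $D$ and $1/\varepsilon$. With $N$ subjects, $M\ge2$ points each and known smoothness $s\ge1/2$ along each axis, the remainder decays like $N^{-1}+(NM^2)^{-2s/(4s+1)}$ up to logarithms. No nonadaptive design improves this rate, even when $D=K=1$. The running time is polynomial in all parameters for a basis of matrix products. For an exactly separable basis it is polynomial when $K$ and $\varepsilon$ are fixed. If the two locations are instead drawn independently, efficient statistical query algorithms cannot beat the exponent $2s/(4s+D)$, and a comparable algorithm polynomial in $D$ would learn parities with noise.

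*Keywords:* sparse functional data; basis representation; sampling design; tensor decomposition; minimax rate

## 1 Introduction

A sample of random functions $U_1,\dots,U_N$ on a domain $\mathcal M$ is usually recorded through noisy evaluations
$$Y_{ij}=U_i(\boldsymbol x_{ij})+\epsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,M. \tag{1}$$
A first task is to learn a small basis that represents such functions well. When $M$ is small, no subject can be smoothed alone and information must be pooled. For curves this is classical (Yao et al., 2005), and minimax theory now covers sparse and dense designs (Yan and Yao, 2026).

Pooling is much harder on a $D$-dimensional domain. Direct smoothing of the covariance is a $2D$-dimensional problem (Chen and Jiang, 2017). Low-rank and online methods reduce the cost (Wang et al., 2022; Nanshan et al., 2025), but they work in tensor product spaces whose size is exponential in $D$. Masak et al. (2022) obtain lower-dimensional rates for sparse surfaces by assuming a separable covariance. Chen et al. (2017) build product bases from marginal covariances.

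Consagra, Venkataraman and Qiu (2021) proposed to leave the covariance unrestricted and to seek the best $K$ separable functions, which they call the optimal *marginal product basis* (MPB). Its number of parameters is linear in $D$. Their estimator, however, reads a grid whose size is exponential in $D$ and finds a stationary point of an NP-hard problem. Their generalization bound concerns the global minimizer for fully observed functions. They leave sparsely sampled data as an open problem.

We show that the optimal MPB can be matched from sparse data without the curse of dimensionality, when the sampling locations can be designed. The points of each subject share their last few coordinates. This gives access to a chain of marginal covariances, each of which is estimated only after it has been compressed to the size of a one-dimensional problem. Under a moment condition, the resulting basis is within a factor $1+\varepsilon$ of optimal, up to a remainder with the one-dimensional minimax exponent and a constant quadratic in $D$. We need no eigengap, incoherence, identifiability or initial value, and the optimal basis need not exist. We also give two computational lower bounds for the customary design with independent locations.

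Several tools come from other fields.

- Pairs of points that share coordinates underlie the Fourier search of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993).
- Sequential compression is the tensor-train SVD of Oseledets (2011). Nouy (2019) applied it to point evaluations, Mahankali et al. (2022) proved relative error bounds for explicit tensors, and Bakshi et al. (2024) gave an additive guarantee for copies of a quantum state.
- Our shrinkage step follows Liberty (2013). Cedillo Vayson de Pradenne and Cotler (2026) show that an explicit tensor train can be compressed to a width independent of its length, while nearly preserving its overlaps with all narrow trains. They use this to optimize over such trains.
- Dynamic programming along a train goes back to Aharonov et al. (2010) and Schuch and Cirac (2010).

Our contribution is the statistical theory. To our knowledge, no earlier method competes with the optimal MPB from a bounded number of noisy points per subject, with sample size and time polynomial in $D$.

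Section 2 states the model and the main results, and Section 3 constructs the estimator. Section 4 treats independent locations, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Marginal Product Models under Sparse Sampling

### 2.1 Background and Model Description

Let $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_D$ carry a known product probability measure $\mu_1\otimes\dots\otimes\mu_D$. Put $H_d=\mathbb L^2(\mu_d)$ and $\mathcal H=\bigotimes_dH_d$. Let $\boldsymbol\phi_d=(\phi_{d,1},\dots,\phi_{d,m})'$ be the first $m$ elements of an orthonormal basis of $H_d$. Denote their span by $H_{m,d}$ and the projection onto it by $\Pi_{m,d}$. The $U_i$ are independent copies of a jointly measurable real field $U$.

**Assumption 1.** For every $\boldsymbol x$, and every $Z$ in the closed linear span of the random variables $\{U(\boldsymbol y)\}$,
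$$\mathbb E\,U(\boldsymbol x)^2\le1,\qquad \mathbb E[U(\boldsymbol x)^2Z^2]\le\mathbb E Z^2 .$$

This holds if $|U|\le1$, or if $U$ is centered Gaussian with variance at most $1/3$. Other bounds are handled by rescaling.

**Assumption 2.** The locations are independent of the fields. Given both, the $Y_{ij}$ are independent. The law of $Y_{ij}$ is a fixed function of $(U_i,\boldsymbol x_{ij})$, with mean $U_i(\boldsymbol x_{ij})$ and variance at most $1$.

**Definition 2.1 (Optimal MPB error).** The generalization error of a subspace $V\subset\mathcal H$ is $R(V)=\mathbb E\|U-P_VU\|^2$, where $U$ is a new realization. Let $\mathcal V_{K,m}$ be the family of spans of at most $K$ functions $\zeta_k(\boldsymbol x)=\prod_d\xi_{k,d}(x_d)$ with $\xi_{k,d}\in H_{m,d}$. Put
$$e_{K,m}=\inf_{V\in\mathcal V_{K,m}}R(V).$$
Let $e_K$ be the same infimum with arbitrary $\xi_{k,d}\in H_d$.

**Definition 2.2 (Slice design).** Divide the subjects into $D$ groups of size at least $\lfloor N/D\rfloor$. Independently for each subject in group $d$, draw one point $z$ from $\mu_{d+1}\otimes\dots\otimes\mu_D$ and $M$ independent points $x^{(j)}$ from $\mu_1\otimes\dots\otimes\mu_d$. Observe the subject at $(x^{(j)},z)$, $j=1,\dots,M$.

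For a three-dimensional image, a third of the subjects are sampled on a random line, a third on a random plane, and a third throughout the volume. All locations are drawn before any response is seen.

A *matrix product function of width $r$* has the form $\boldsymbol u'A_D(x_D)\cdots A_1(x_1)\boldsymbol v$, where $A_d$ is an $r\times r$ matrix with entries in $H_{m,d}$. Width one gives the separable functions. As with an MPB, storage is linear in $D$, and inner products and derivatives reduce to marginal calculations.

We count real arithmetic operations and evaluations of basis or elementary functions at unit cost, and a symmetric eigendecomposition at cubic cost. Unless stated otherwise, $C$ denotes an absolute constant.

### 2.2 Generalization Properties

**Theorem 2.1 (Generalization error).** *Let Assumptions 1 and 2 hold under the slice design with $M\ge2$. Let $2\le m\le N$, $K\ge1$ and $\varepsilon,\delta\in(0,1)$. Section 3 constructs two spaces $\widehat V_{\rm mp}$ and $\widehat V_{\rm sep}$ of dimension at most $K$. With probability at least $1-\delta$, both satisfy*
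$$R(\widehat V)\le(1+\varepsilon)\,e_{K,m}+\Lambda\left(\frac1N+\sqrt{\frac m{NM^2}}\right),\qquad \Lambda=\frac{CK^2D^2}{\varepsilon^5}\log^2\frac{KDN}{\varepsilon\delta}. \tag{2}$$

*(a) The space $\widehat V_{\rm mp}$ is spanned by matrix product functions of width $O(K/\varepsilon^2)$. It is computed in time polynomial in $N,M,D,K$ and $1/\varepsilon$.*

*(b) The space $\widehat V_{\rm sep}$ belongs to $\mathcal V_{K,m}$. Separable functions spanning it are computed with $(ND)^{c(K,\varepsilon)}$ further operations.*

The first term in (2) involves the global optimum of the MPB problem. The second involves the marginal rank $m$, although the functions lie in a space of dimension $m^D$. Smoothness is needed only to choose $m$.

**Assumption 3.** For some $s\ge1/2$, we have $\mathbb E\|U-\Pi_{m,d}U\|^2\le m^{-2s}$ for all $d$ and all $m\ge1$.

This condition concerns one axis at a time and involves no mixed derivatives. Define
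$$\varrho_{N,M}=N^{-1}+(NM^2)^{-2s/(4s+1)}.$$

**Corollary 2.2 (One-dimensional rate).** *Suppose also that Assumption 3 holds, and take $m=\min\{N,\lceil(NM^2)^{1/(4s+1)}\rceil\}$. With probability at least $1-\delta$, both estimators satisfy*
$$R(\widehat V)\le(1+\varepsilon)e_K+C\Lambda\,\varrho_{N,M}.$$

For the lower bounds, take $\mathcal M=[0,1]^D$ with Lebesgue measure and the cosine basis $\phi_1=1$, $\phi_j(x)=\sqrt2\cos(\pi(j-1)x)$. Let $\mathcal U_s$ be the class of fields that satisfy Assumptions 1 and 3 and have $e_1=0$.

**Theorem 2.3 (Optimality).** *Let $s\ge1/2$, $D\ge1$, and let the noise be standard normal. For every nonadaptive design with $M$ points per subject, and every estimator $\widehat V$ of a one-dimensional space, some $U\in\mathcal U_s$ satisfies*
$$\mathbb P\{R(\widehat V)\ge c_s\,\varrho_{N,M}\}\ge1/4,$$
*where $c_s>0$ depends only on $s$.*

Thus the dependence on $N$ and $M$ is optimal up to logarithms in every dimension. The parametric term takes over at $M\asymp N^{(2s+1)/(4s)}$. The exponent differs from the familiar $2s/(2s+1)$ because eigenvalues are allowed to be arbitrarily small. One point per subject cannot suffice: if $U=Z\zeta$ with $Z$ symmetric, the law of one observation depends on $\zeta$ only through $|\zeta|$.

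## 3 Estimation

Set
$$\gamma=\varepsilon/7,\quad r=\lceil3K/\gamma^2\rceil,\quad p=rm,\quad J=\lceil\log_2N\rceil+1,\quad \ell=J\log(2pDJ/\delta),$$
$$\eta=2000\left\{\frac{D\ell\,(1+p/M)}{\gamma N}+\frac1M\sqrt{\frac{D\ell p}N}\right\}. \tag{3}$$

### 3.1 Compressed Marginal Covariances

Let $h:\mathcal M_1\times\dots\times\mathcal M_d\to\mathbb R^p$ satisfy $\int hh'\preceq I$. With $z$ drawn as in Definition 2.2, put
$$a=\int h(x)U(x,z)\,dx,\qquad \Sigma(h)=\mathbb E[aa'].$$
This is the marginal second moment operator of the first $d$ coordinates, compressed by $h$. Two points on one slice give the unbiased estimate $Y_1Y_2h(x^{(1)})h(x^{(2)})'$.

Two difficulties prevent us from simply averaging these estimates. The function $h$ will be learned from other subjects, and its supremum can be exponential in $D$. Moreover, the rate in (2) requires smaller errors in the directions where $\Sigma(h)$ is small. The next result handles both using only the second moment of $h$.

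**Proposition 3.1.** *For each such $h$, the data of group $d$ yield in polynomial time a symmetric matrix $\widehat\Sigma$ such that, with $\Sigma=\Sigma(h)$ and with probability at least $1-\delta/D$,*
$$(1-\gamma)\Sigma-\eta I\preceq\widehat\Sigma\preceq(1+\gamma)\Sigma+\eta I. \tag{4}$$

### 3.2 Algorithm

**Algorithm 1.** Start with the constant $f_0=(1,0,\dots,0)'\in\mathbb R^r$. For $d=1,\dots,D$:

1. Put $h_d=f_{d-1}\otimes\boldsymbol\phi_d$. Estimate $\Sigma_d=\Sigma(h_d)$ from group $d$ by Proposition 3.1.
2. Compute the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $v_j$ of $\widehat\Sigma_d$. Put $\theta=\max(\lambda_{r+1},\eta)$.
3. Let $T_d$ be the $r\times p$ matrix whose $j$th row is $\sqrt{1-\theta/\lambda_j}\,v_j'$ if $\lambda_j>\theta$, and zero otherwise. Put $f_d=T_dh_d$.

Return the span $\widehat V_{\rm mp}$ of the first $K$ coordinates of $f_D$.

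Since $\|T_d\|\le1$, induction gives $\int f_df_d'\preceq I$ and $\int h_dh_d'\preceq I$. The coordinates of $f_D$ are matrix product functions with $A_d=T_d(I\otimes\boldsymbol\phi_d)$.

Define $\mathcal Fu=\int f_Du$ and the $r\times r$ matrices $\Gamma=T_D\Sigma_DT_D'$ and $\widehat\Gamma=T_D\widehat\Sigma_DT_D'$. The latter is diagonal, with nonincreasing entries $(\lambda_j-\theta)_+$. Put
$$\widetilde R(V)=\operatorname{tr}\{(I-\mathcal FP_V\mathcal F^*)\Gamma\},\qquad \widehat R(V)=\operatorname{tr}\{(I-\mathcal FP_V\mathcal F^*)\widehat\Gamma\}.$$

**Proposition 3.2 (Reduction).** *Suppose (4) holds at every stage. Then*
$$R(\widehat V_{\rm mp})\le(1+\varepsilon)e_{K,m}+8KD\eta+3r\eta. \tag{5}$$
*There is also a number $e_0\ge0$ such that, for all $V\in\mathcal V_{K,m}$,*
$$|R(V)-e_0-\widetilde R(V)|\le\gamma\{e_0+\widetilde R(V)\}+4KD\eta/\gamma. \tag{6}$$

### 3.3 Recovering Separable Functions

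By (6), it remains to minimize the known criterion $\widehat R$ over $\mathcal V_{K,m}$. A minimizer need not exist, because the basis functions can become linearly dependent along a minimizing sequence (de Silva and Lim, 2008). Lemma S1 shows that a condition number polynomial in $D$ and the inverse accuracy always suffices. This permits a finite search.

**Proposition 3.3.** *A computation of length $(ND)^{c(K,\varepsilon)}$ returns $\widehat V_{\rm sep}\in\mathcal V_{K,m}$ such that, whenever (4) holds at stage $D$,*
$$\widehat R(\widehat V_{\rm sep})\le\inf_{V\in\mathcal V_{K,m}}\widehat R(V)+1/N.$$

## 4 Independently Sampled Locations

Suppose now that each subject is observed at two independent uniform points of $[0,1]^D$.

A *statistical query algorithm with sample size $N$* (Feldman et al., 2017) adaptively submits $[0,1]$-valued functions $q$ of one subject's record. If $\pi=\mathbb Eq$, an oracle may return any number within $\max\{1/N,\sqrt{\pi(1-\pi)/N}\}$ of $\pi$.

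*Learning parities with noise* is the problem of recovering $S\subset\{1,\dots,D\}$ from independent pairs $(\boldsymbol\sigma,b)$. Here $\boldsymbol\sigma$ is uniform on $\{\pm1\}^D$, and $b$ equals $\prod_{d\in S}\sigma_d$ with its sign flipped with probability $1/4$. It is widely conjectured to have no polynomial-time solution; see Blum et al. (2003) for background.

**Theorem 4.1.** *Fix $s\ge1/2$ and consider this design, with noise as in Assumption 2.*

*(a) Fix $D$ and $\alpha>2s/(4s+D)$. There is $c>0$ such that the following holds for all large $N$. For every statistical query algorithm that makes at most $\exp(N^c)$ queries and returns a line $\widehat V$, there are $U\in\mathcal U_s$, a noise law and a valid oracle for which $R(\widehat V)\ge N^{-\alpha}$ with probability at least $1/2$.*

*(b) Suppose an algorithm has time and sample size polynomial in $D$ and $1/\Delta$. Suppose that for every $U\in\mathcal U_s$ and every noise law it returns, with probability at least $2/3$, a separable or matrix product function whose span has error at most $\Delta$. Then parities with noise can be learned in polynomial time, in the same model of computation.*

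Corollary 2.2 provides an algorithm of the kind described in (b) for the slice design. The two designs use the same number of observations, and under both each individual location is uniform. They differ only in the dependence between the two locations of a subject.

## 5 Discussion and Future Work

When locations can be placed on common slices, the optimal marginal product basis can be matched to within $1+\varepsilon$ from two observations per subject. The rate is nearly that of a one-dimensional problem, and the cost is polynomial in the dimension.

Several questions remain. We do not claim that the powers of $K$, $D$ and $1/\varepsilon$, or the logarithms, are optimal. Corollary 2.2 uses the value of $s$. The exponent in Theorem 2.1(b) is large, so Algorithm 1 is the more plausible basis for an implementation. We have not tested it numerically. A fully polynomial version of (b) is not expected, since best rank-one tensor approximation is NP-hard (Hillar and Lim, 2013). Finally, it would be useful to know which observational designs contain enough shared coordinates to behave like the slice design.

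## References

Agrawal, M., Saha, C. and Saxena, N. (2013). Quasi-polynomial hitting-set for set-depth-Δ formulas. *STOC*.

Aharonov, D., Arad, I. and Irani, S. (2010). Efficient algorithm for approximating one-dimensional ground states. *Phys. Rev. A* 82.

Bakshi, A. et al. (2024). Learning the closest product state. arXiv:2411.04283.

Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* 50.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Cedillo Vayson de Pradenne, C. and Cotler, J. (2026). Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.

Chen, K., Delicado, P. and Müller, H.-G. (2017). Modelling function-valued stochastic processes, with applications to fertility dynamics. *JRSS B* 79.

Chen, L.-H. and Jiang, C.-R. (2017). Multi-dimensional functional principal component analysis. *Stat. Comput.* 27.

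Consagra, W., Venkataraman, A. and Qiu, X. (2021). Efficient multidimensional functional data analysis using marginal product basis systems. arXiv:2107.14728.

de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.* 30.

Dudeja, R. and Hsu, D. (2021). Statistical query lower bounds for tensor PCA. *JMLR* 22.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.

Goldreich, O. and Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.

Hillar, C. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *J. ACM* 60.

Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. *COLT*.

Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22.

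Liberty, E. (2013). Simple and deterministic matrix sketching. *KDD*.

Mahankali, A., Woodruff, D. and Zhang, Z. (2022). Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417.

Masak, T., Rubín, T. and Panaretos, V. (2022). Inference and computation for sparsely sampled random surfaces. *JCGS* 31.

Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.* 46.

Nanshan, M., Zhang, N. and Cao, J. (2025). Online learning of functional principal component analysis for multidimensional functional data. arXiv:2505.02131.

Nouy, A. (2019). Higher-order principal component analysis for the approximation of tensors in tree-based low-rank formats. *Numer. Math.* 141.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Oseledets, I. (2011). Tensor-train decomposition. *SIAM J. Sci. Comput.* 33.

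Schuch, N. and Cirac, J. I. (2010). Matrix product state and mean-field solutions for one-dimensional systems can be found efficiently. *Phys. Rev. A* 82.

Wang, J., Wong, R. and Zhang, X. (2022). Low-rank covariance function estimation for multidimensional functional data. *JASA* 117.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *JASA* 100.

# SUPPLEMENTARY MATERIAL

## S1 Theory and Proofs

### Covariance Estimation

We use the following result of Minsker (2018). Let $X_1,\dots,X_{N_1}$ be i.i.d. symmetric $p\times p$ matrices with $\|\mathbb EX_1^2\|\le\sigma^2$. For $\ell_0>0$, put
$$\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2),\qquad \vartheta=\sigma^{-1}\sqrt{2\ell_0/N_1}.$$
Then, with probability at least $1-2pe^{-\ell_0}$,
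$$\Big\|\frac1{N_1\vartheta}\sum_i\psi(\vartheta X_i)-\mathbb EX_1\Big\|\le\sigma\sqrt{2\ell_0/N_1}. \tag{S.1}$$
We combine this with repeated preconditioning, a device used in another setting by Kamath et al. (2019).

**Proof of Proposition 3.1.** Since $\int hh'\preceq I$, we have $\|a\|^2\le\int U(x,z)^2dx$, and so $\Sigma\preceq I$. We construct matrices $\widehat\Sigma^{(t)}$ satisfying
$$\pm(\widehat\Sigma^{(t)}-\Sigma)\preceq\gamma\Sigma+2^{-t}I. \tag{S.2}$$
Start from $\widehat\Sigma^{(0)}=0$ and stop as soon as $2^{-t}<\eta$. Since $\eta\ge1/N$, there are at most $J$ rounds. If any round is needed, then $\eta\le1$ and hence $N\ge DJ$. Each round can therefore use a fresh batch of $N_1=\lfloor N/(DJ)\rfloor\ge N/(2DJ)$ subjects.

Assume (S.2) with $2^{-t}\ge\eta$. Put $\tau=2^{-t}/\gamma$, $Q=\widehat\Sigma^{(t)}+\tau I$ and $W=Q^{-1/2}$. (If an earlier round has failed and $Q$ is not positive definite, return zero.) Then
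$$\tfrac12(\Sigma+\tau I)\preceq Q\preceq\tfrac32(\Sigma+\tau I),\qquad W\Sigma W\preceq2I,\qquad W^2\preceq(2/\tau)I.$$

For one subject, let $u$ and $v$ be the averages of $Y_jh(x^{(j)})$ over two disjoint sets of $n=\lfloor M/2\rfloor\ge M/3$ observations. Given $(U,z)$, they are independent with mean $a$. Their conditional second moment is at most $aa'+H/n$, where $H=\int(U(x,z)^2+1)hh'\,dx$.

Put $X=W(uv'+vu')W/2$, so that $\mathbb EX=W\Sigma W$. For any square matrix $B$ we have $(B+B')^2\preceq2(BB'+B'B)$. Hence, for each unit vector $w$,
$$w'\mathbb EX^2w\le\mathbb E\Big[\Big(\|Wa\|^2+\frac{\operatorname{tr}WHW}n\Big)\Big((w'Wa)^2+\frac{w'WHWw}n\Big)\Big].$$

For fixed $z$, the coordinates of $a$ lie in the closed linear span of the values of $U$, so Assumption 1 applies to them. Also $\int\|Wh\|^2\le2p/\tau$ and $\int(w'Wh)^2\le2/\tau$. The four products are bounded as follows:
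$$\begin{aligned}
\mathbb E\big[\|Wa\|^2(w'Wa)^2\big]&\le(2/\tau)\,\mathbb E\Big[\int U(x,z)^2dx\,(w'Wa)^2\Big]\le4/\tau,\\
\mathbb E\big[\operatorname{tr}(WHW)(w'Wa)^2\big]&\le2(2p/\tau)\,w'W\Sigma Ww\le8p/\tau,\\
\mathbb E\big[\|Wa\|^2\,w'WHWw\big]&\le2(2/\tau)\operatorname{tr}(W\Sigma W)\le8p/\tau,\\
\mathbb E\big[\operatorname{tr}(WHW)\,w'WHWw\big]&\le4(2p/\tau)(2/\tau).
\end{aligned}$$
Thus
$$\|\mathbb EX^2\|\le\sigma^2:=\frac{4+16p/n}\tau+\frac{16p}{n^2\tau^2}.$$
Using $\tau\ge\eta/\gamma$ and (3),
$$\sigma^2\le\Big(\frac{48}{2000}+\frac{144}{2000^2}\Big)\frac{\gamma^2N}{D\ell}\le\frac{\gamma^2N}{36D\ell}.$$

Apply (S.1) with $\ell_0=\ell/J$. Except with probability $\delta/(DJ)$, it gives $\widehat X$ with $\|\widehat X-W\Sigma W\|\le\gamma/3$. Set $\widehat\Sigma^{(t+1)}=W^{-1}\widehat XW^{-1}$. Then
$$\pm(\widehat\Sigma^{(t+1)}-\Sigma)\preceq\tfrac\gamma3Q\preceq\tfrac\gamma2\Sigma+2^{-t-1}I,$$
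which implies (S.2) for $t+1$. A union bound over the rounds finishes the proof. ∎

### Reduction

**Proof of Proposition 3.2.** Regard $U$ as an element of $\mathcal H\otimes\mathbb L^2(\Omega)$, where $\Omega$ is the probability space of a new subject. Norms below include this factor. Operators act as the identity on any factor not mentioned.

*An isometry.* Let $\mathcal F_d$ and $\mathcal B_d$ integrate the first $d$ coordinates against $f_d$ and $h_d$, respectively. Thus $\mathcal F_d=T_d\mathcal B_d$ and $\mathcal F_D=\mathcal F$, while $\mathcal F_0$ preserves norms. With $G_d=(I-T_d'T_d)^{1/2}$, every tensor $Z$ satisfies
$$\|\mathcal F_{d-1}Z\|^2=\|\mathcal F_dZ\|^2+\|G_d\mathcal B_dZ\|^2+\|(I-\Pi_{m,d})\mathcal F_{d-1}Z\|^2.$$
Let $\mathcal EZ$ be the direct sum over $d$ of the last two tensors. Summing over $d$ gives $\mathcal F^*\mathcal F+\mathcal E^*\mathcal E=I$. Put $e_0=\|\mathcal EU\|^2$.

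*The discarded parts have small operator norm.* View $G_d\mathcal B_dU$ as a matrix with $p$ rows. Its Gram matrix is $S_d=G_d\Sigma_dG_d$, so $\sum_d\operatorname{tr}S_d\le e_0$.

The eigenvalue of $G_d^2$ at $v_j$ is $\theta/\lambda_j$ if $\lambda_j\ge\theta$, and $1$ otherwise. By (4), $\Sigma_d\preceq2(\widehat\Sigma_d+\eta I)$, so $\|S_d\|\le2(\theta+\eta)$. If $\theta>\eta$, then $\theta=\lambda_{r+1}$, and (4) also gives
$$\operatorname{tr}S_d\ge\frac23\sum_{j\le r+1}\frac\theta{\lambda_j}(\lambda_j-\eta)\ge\frac23\,r(\theta-\eta).$$
Whether $\theta>\eta$ or $\theta=\eta$, it follows that $\|S_d\|\le4\eta+3\operatorname{tr}(S_d)/r$.

Now let $L=\sum_{k\le K}\zeta_k\otimes b_k$, with $\zeta_k$ separable with factors in $H_{m,d}$ and $b_k\in\mathbb L^2(\Omega)$. Then $(I-\Pi_{m,d})\mathcal F_{d-1}L=0$. The matrix $G_d\mathcal B_dL$ has rank at most $K$, so its nuclear norm is at most $\sqrt K\|G_d\mathcal B_dL\|$. Duality and the Cauchy–Schwarz inequality give
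$$|\langle\mathcal EU,\mathcal EL\rangle|\le\beta\|\mathcal EL\|,\qquad \beta^2:=K\sum_d\|S_d\|\le\gamma^2e_0+4KD\eta. \tag{S.3}$$

*Proof of (6).* Put
$$\mathcal J(L)=\|\mathcal F(U-L)\|^2+\|\mathcal EL\|^2=\operatorname{tr}\Gamma-2\langle\mathcal F^*\mathcal FU,L\rangle+\|L\|^2.$$
Then $\|U-L\|^2=e_0+\mathcal J(L)-2\langle\mathcal EU,\mathcal EL\rangle$. By (S.3),
$$2|\langle\mathcal EU,\mathcal EL\rangle|\le\gamma\mathcal J(L)+\beta^2/\gamma\le\gamma\{e_0+\mathcal J(L)\}+4KD\eta/\gamma.$$
Over $L\in V\otimes\mathbb L^2(\Omega)$, the minima of $\|U-L\|^2$ and $\mathcal J(L)$ are $R(V)$ and $\widetilde R(V)$. Minimizing the resulting upper and lower bounds proves (6).

*Proof of (5).* By (4) and $\|T_D\|\le1$, every $r\times r$ matrix $0\preceq A\preceq I$ satisfies
$$|\operatorname{tr}A\widehat\Gamma-\operatorname{tr}A\Gamma|\le\gamma\operatorname{tr}A\Gamma+r\eta. \tag{S.4}$$
Let $P$ project $\mathbb R^r$ onto its first $K$ coordinates. The field $\mathcal F^*P\mathcal FU$ takes values in $\widehat V_{\rm mp}$, and
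$$U-\mathcal F^*P\mathcal FU=\mathcal E^*\mathcal EU+\mathcal F^*(I-P)\mathcal FU.$$
The adjoint of the isometry $(\mathcal E,\mathcal F)$ is a contraction. Hence $R(\widehat V_{\rm mp})\le e_0+\operatorname{tr}\{(I-P)\Gamma\}$.

Given $L$, choose a rank $K$ projection $P_L$ whose range contains every $\mathcal F\zeta_k$. Then $\operatorname{tr}\{(I-P_L)\Gamma\}\le\|\mathcal F(U-L)\|^2$. Also $\operatorname{tr}\{(I-P)\widehat\Gamma\}\le\operatorname{tr}\{(I-P_L)\widehat\Gamma\}$, because $P$ selects the leading eigenvalues of $\widehat\Gamma$. Write $q=(1+\gamma)/(1-\gamma)\le1+\varepsilon/3$. Two applications of (S.4) give
$$\operatorname{tr}\{(I-P)\Gamma\}\le q\|\mathcal F(U-L)\|^2+3r\eta.$$
By (S.3), $\|\mathcal E(U-L)\|^2\ge e_0-\beta^2\ge(1-\gamma^2)e_0-4KD\eta$. Therefore
$$e_0\le q\|\mathcal E(U-L)\|^2+8KD\eta.$$
Add the last two displays and take the infimum over $L$. ∎

### Separable Functions

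**Lemma S1 (Conditioning).** *For each $K$ there is $c(K)$ with the following property. Let $V\in\mathcal V_{K,m}$ have dimension $K$, and let $0<\delta_1\le1/2$. Then some $\widetilde V\in\mathcal V_{K,m}$ satisfies $\|P_V-P_{\widetilde V}\|\le\delta_1$ and is spanned by $K$ unit separable functions whose Gram matrix is at least $(\delta_1/D)^{c(K)}I$.*

**Proof.** Here "bounded" means bounded in terms of $K$ alone, and $c,C$ may depend on $K$. The first step is a quantitative form of the rank concentration of Agrawal et al. (2013).

*Step 1: a few coordinates control the conditioning.* Normalize the factors $\xi_{k,d}$. For each $d$, choose an orthonormal basis $(o_{d,j})_j$ of their span with $|\langle o_{d,1},\xi_{k,d}\rangle|\ge c>0$ for all $k$. A random unit vector $o_{d,1}$ has this property with positive probability. Change the signs of the factors so that these inner products are positive.

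Treat $\mathbb R^K$ as an algebra of row vectors under entrywise multiplication. Put
$$\alpha_{d,j}=(\langle o_{d,j},\xi_{k,d}\rangle)_k,\qquad a_{d,j}=\alpha_{d,j}/\alpha_{d,1}.$$
The $a_{d,j}$ are bounded and $a_{d,1}=\mathbf 1$. In the product basis, $V$ is the column space of the matrix with rows $a_{\boldsymbol j}=\prod_da_{d,j_d}$. Call $\{d:j_d\ne1\}$ the support of a row, and its size the weight.

Any $y_1,\dots,y_K\in\mathbb R^K$ satisfy $\prod_k\{y_k-y_k(k)\mathbf 1\}=0$, because the $k$th factor vanishes in entry $k$. Expanding this identity writes each row of weight at least $K$ as a combination of fewer than $2^K$ rows of smaller weight, with bounded coefficients. Hence the rows of weight less than $K$ span $\mathbb R^K$.

Choose $K$ of these rows with the largest absolute determinant, forming a matrix $B$. By Cramer's rule and repeated use of the identity, $a_{\boldsymbol j}B^{-1}$ is bounded for every row of weight at most $K^2$. Let $S$ be the union of the supports of the chosen rows, so $|S|\le K^2$. Let $Y_S$ have rows $a_{\boldsymbol j}B^{-1}$, for all $\boldsymbol j$ supported in $S$. It is bounded and contains the identity as a submatrix.

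Write $[y]=B\operatorname{diag}(y)B^{-1}$. For $d\notin S$, the rows of $B\operatorname{diag}(a_{d,j})$ are rows of weight at most $K$, so $[a_{d,j}]$ is bounded. Next, $\alpha_{d,1}=w^{-1/2}$, where $w=\sum_ja_{d,j}^2$ has entries in $[1,C]$. The polynomial interpolating $t^{-1/2}$ at the distinct entries of $w$ has bounded coefficients, by Newton's divided difference formula. Therefore $[\alpha_{d,1}]$ is bounded, and so is $A_{d,j}:=[\alpha_{d,j}]$ for every $d\notin S$.

*Step 2: a well-conditioned basis of $V$.* Let $Y$ stack the blocks $Y_S\prod_{d\notin S}A_{d,j_d}$ over all $(j_d)_{d\notin S}$. The columns of $YB$ are nonzero multiples of the $\zeta_k$, so the columns of $Y$ span $V$. Define $\mathcal L_d(Q)=\sum_jA_{d,j}'QA_{d,j}$. Then
$$Y'Y=\Big(\prod_{d\notin S}\mathcal L_d\Big)(Y_S'Y_S),\qquad B'\mathcal L_d(Q)B=(B'QB)\circ g_d,$$
where $g_d$ is the Gram matrix of $\xi_{1,d},\dots,\xi_{K,d}$ and $\circ$ is the entrywise product.

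The maps $\mathcal L_d$ are bounded, have a common real eigenbasis, and have eigenvalues in $[-1,1]$. Orthonormalizing this eigenbasis makes all of them upper triangular. Expand a product of them into diagonal and strictly triangular parts. Terms with $K^2$ or more strictly triangular factors vanish. Consequently every product of at most $D$ of these maps has norm at most $(2D)^c$.

Oppenheim's inequality states that $\det(Q\circ g)\ge\det Q$ when $Q\succeq0$ and $g$ is a correlation matrix. It gives $\det Y'Y\ge\det Y_S'Y_S\ge1$. Thus all singular values of $Y$ lie in $[(2D)^{-c},(2D)^c]$.

*Step 3: perturbing the coordinates in $S$.* Keep the indices of the chosen rows fixed. Let $\mathcal A$ be the set of arrays $a=(a_{d,j})_{d\in S}$ with $a_{d,1}=\mathbf 1$, for which $B(a)$ is invertible and both $a$ and $Y_S(a)$ obey the bounds of Step 1. Let $\Psi(a)$ be the pair consisting of $Y_S(a)$ and the orthogonal projector of $\mathbb R^{K\times K}$ onto the algebra $\{B(a)\operatorname{diag}(y)B(a)^{-1}:y\in\mathbb R^K\}$. The map $\Psi$ is bounded and semialgebraic.

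Let $\omega(\nu)$ be the supremum of those $t\in(0,1]$ for which $\Psi(\{a\in\mathcal A:|\det B(a)|\ge t\})$ is $\nu$-dense in $\Psi(\mathcal A)$. It is nondecreasing in $\nu$. It is positive because $\Psi(\mathcal A)$ has a finite $\nu$-net, and it is semialgebraic by the Tarski–Seidenberg theorem.

A semialgebraic function of one variable grows at most polynomially at infinity (Bochnak et al., 1998, Section 2.6). Applied to $x\mapsto1/\omega(1/x)$, this gives $\omega(\nu)>\nu^c$ for $\nu\le1/2$. Up to relabeling, there are boundedly many choices of $|S|$, dimensions and row indices, so $c$ depends only on $K$. We obtain $\tilde a\in\mathcal A$ with
$$\|\Psi(\tilde a)-\Psi(a)\|\le\nu,\qquad|\det\widetilde B|\ge\nu^c,\qquad\text{where }\widetilde B=B(\tilde a).$$

*Step 4: perturbing the other coordinates.* For $d\notin S$, let $\widetilde A_{d,j}$ be the projection of $A_{d,j}$ onto the algebra of $\tilde a$. Then $\|\widetilde A_{d,j}-A_{d,j}\|\le C\nu$. Form $\widetilde Y$ from $Y_S(\tilde a)$ and the $\widetilde A_{d,j}$ as in Step 2. Each $\widetilde B^{-1}\widetilde A_{d,j}\widetilde B$ is diagonal, so the columns of $\widetilde Y\widetilde B$ are separable.

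The matrix $Y$ is the composition of $Y_S$ with the maps $w\mapsto\sum_jA_{d,j}w\otimes o_{d,j}$. Any run of these maps has squared norm $\|(\prod\mathcal L_d)(I)\|\le(2D)^c$. Expanding $\widetilde Y$ according to which factors are perturbed gives
$$\|\widetilde Y-Y\|\le(2D)^c\big\{(1+(2D)^c\nu)^{D+1}-1\big\}.$$
Take $\nu=\delta_1(2D)^{-c'}$ with $c'=c'(K)$ large. The right side is then at most $\delta_1\sigma_{\min}(Y)$.

Thus $\widetilde Y$ has rank $K$, and its column space $\widetilde V$ satisfies $\|P_V-P_{\widetilde V}\|\le\delta_1$. Since $\widetilde B$ is bounded and $|\det\widetilde B|\ge\nu^c$, the condition number of $\widetilde Y\widetilde B$ is at most $(D/\delta_1)^c$. Normalizing its columns proves the lemma. ∎

**Proof of Proposition 3.3.** Put $\widehat{\mathcal C}=\mathcal F^*\widehat\Gamma\mathcal F\succeq0$. We must nearly maximize $\operatorname{tr}(P_V\widehat{\mathcal C})$. If $\eta>1$, then $\widehat\Gamma=0$. Otherwise (4) gives $\|\widehat\Gamma\|\le3$. In both cases $\operatorname{tr}\widehat{\mathcal C}\le\operatorname{tr}\widehat\Gamma\le3r$. We describe the search for spaces of dimension $K$. Smaller dimensions are searched in the same way, and the best score is kept.

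*States.* Let $c_{k,d}\in\mathbb R^m$ be the unit coefficient vector of $\xi_{k,d}$. Start with $x_k=f_0$ and $G=\mathbf 1\mathbf 1'$. At stage $d$, update
$$x_k\leftarrow T_d(x_k\otimes c_{k,d}),\qquad G_{kl}\leftarrow G_{kl}\,c_{k,d}'c_{l,d}.$$
At the end, $X=(x_1,\dots,x_K)$ has columns $\mathcal F\zeta_k$, and $G$ is the Gram matrix of the $\zeta_k$.

The first update depends on $c_{k,d}$ only through its projection onto a known subspace of dimension at most $r^2$. Enlarge that subspace to a space $E_d$ of dimension $\min(m,r^2+K)$. An orthogonal map fixing the smaller subspace moves any $K$ vectors into $E_d$ without changing either update. We may therefore assume $c_{k,d}\in E_d$.

*Scores.* Put $\delta_1=1/(9rN)$ and $\lambda=\delta_1(\delta_1/D)^{c(K)}$. Score a final state by
$$\Phi(X,G)=\operatorname{tr}\{\widehat\Gamma X(G+\lambda I)^{-1}X'\}.$$
This never exceeds $\operatorname{tr}(P_V\widehat{\mathcal C})$ for the corresponding span $V$. Conversely, given any $V$, the basis supplied by Lemma S1 has score at least $\operatorname{tr}(P_V\widehat{\mathcal C})-6r\delta_1$.

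Measure the distance between states by the largest difference between columns of $X$ or entries of $G$. For this distance, $\Phi$ is $9rK^2\lambda^{-2}$-Lipschitz.

*Search.* Restrict each $c_{k,d}$ to a $\nu$-net of the unit sphere of $E_d$. After each stage, retain one partial solution in each occupied cell of a grid of diameter $\nu$ on the state space.

An update with fixed unit vectors does not increase distances. Moving those vectors by at most $\nu$ moves the state by at most $2\nu$. By induction, every attainable final state is within $3D\nu$ of a retained one.

Choose $\nu=\lambda^2/(81rK^2DN)$ and return the retained solution with the largest score. The total loss is at most $6r\delta_1+1/(3N)=1/N$. The numbers of cells and transitions are at most $(Cr/\nu)^{CKr^2}\le(ND)^{c(K,\varepsilon)}$. ∎

### Generalization Error

**Proof of Theorem 2.1.** The function $h_d$ depends only on groups $1,\dots,d-1$. Applying Proposition 3.1 conditionally shows that (4) holds at all stages with probability at least $1-\delta$. Work on this event.

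The error of $\widehat V_{\rm mp}$ is bounded by (5). For any $V\in\mathcal V_{K,m}$, Proposition 3.3 and (S.4) give
$$\widetilde R(\widehat V_{\rm sep})\le q\widetilde R(V)+3r\eta+2/N.$$
Apply (6) to both $\widehat V_{\rm sep}$ and $V$ to get
$$R(\widehat V_{\rm sep})\le q^2R(V)+C(KD\eta/\gamma+r\eta+1/N).$$
Here $q^2\le1+\varepsilon$. Both remainders are at most $CKD\varepsilon^{-2}\eta$.

Since $m\le N$, we have $m/(NM)\le\sqrt{m/(NM^2)}$. Hence (3) gives
$$\eta\le CKD\varepsilon^{-3}\ell\left(N^{-1}+\sqrt{m/(NM^2)}\right),\qquad \ell\le C\log^2\frac{KDN}{\varepsilon\delta}.$$
This proves (2).

Evaluating $h_d$ at a point costs $O(Dr^2m)$ operations. Algorithm 1 performs at most $NM$ such evaluations and $O(N+DJ)$ operations on $p\times p$ matrices. This proves (a), and Proposition 3.3 gives (b). ∎

**Proof of Corollary 2.2.** The projection $\Pi=\prod_d\Pi_{m,d}$ preserves separability, and $I-\Pi\preceq\sum_d(I-\Pi_{m,d})$. For any $L=\sum_{k\le K}\zeta_k\otimes b_k$ with separable $\zeta_k$,
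$$\|U-\Pi L\|^2=\|(I-\Pi)U\|^2+\|\Pi(U-L)\|^2\le Dm^{-2s}+\|U-L\|^2.$$
Thus $e_{K,m}\le e_K+Dm^{-2s}$. For the stated $m$ and $s\ge1/2$, both $m^{-2s}$ and $\sqrt{m/(NM^2)}$ are at most $2\varrho_{N,M}$. ∎

### Lower Bounds

For $\omega\in\{\pm1\}^m$, write $\xi_\omega=m^{-1/2}\sum_{j\le m}\omega_j\phi_j$.

**Proof of Theorem 2.3.** It suffices to prove the bound for each of the two terms of $\varrho_{N,M}$.

*The term $N^{-1}$.* Let $U=Z\phi_j(x_1)$ with $j\in\{1,2\}$. Let $Z=\pm1/2$ with probability $1/(4N)$ each, and $Z=0$ otherwise. Both fields belong to $\mathcal U_s$. With probability at least $1/2$ all sampled scores vanish, and on that event the data have the same law for both values of $j$. Every line has error at least $\mathbb EZ^2/2=1/(16N)$ for one of the two fields. For one of them, this error therefore occurs with probability at least $1/4$.

*The second term.* Put $m=\lceil25(NM^2)^{1/(4s+1)}\rceil$ and $\lambda=m^{-2s}/6$. Let $U=\sqrt\lambda Z\xi_\omega(x_1)$ with $Z$ standard normal. Its variance is at most $2\lambda m\le1/3$, and it satisfies Assumption 3, so $U\in\mathcal U_s$.

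Draw $\omega$ uniformly. Given $\omega$ and the locations, the Kullback–Leibler divergence of one subject's responses from pure noise is
$$\tfrac12\{t-\log(1+t)\}\le t^2/4,\qquad t=\lambda\sum_{j\le M}\xi_\omega(x_{j,1})^2.$$
Since $\mathbb E_\omega\xi_\omega(x)^4\le12$ for every $x$, we have $\mathbb E_\omega t^2\le12\lambda^2M^2$. Let $\mathbb P$ be the joint law of $\omega$ and the data. Let $\mathbb P_0$ be the same law with the responses replaced by pure noise. Then
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le3N\lambda^2M^2\le m/12.$$

Let $\hat\zeta$ be a unit vector spanning $\widehat V$, and let $A=\{\langle\hat\zeta,\xi_\omega\rangle^2\ge1/2\}$. Under $\mathbb P_0$, the estimate is independent of $\omega$, so Hoeffding's inequality gives $\mathbb P_0(A)\le2e^{-m/4}$. By data processing and $m\ge25$,
$$\mathbb P(A)\le\frac{m/12+\log2}{m/4-\log2}\le\frac12.$$
Outside $A$ the error is at least $\lambda/2$. Some fixed $\omega$ therefore gives the claim. ∎

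**Proof of Theorem 4.1.** *(a)* We follow the moment method used for tensor PCA by Dudeja and Hsu (2021). Choose $\alpha'$ with $2s/(4s+D)<\alpha'<\alpha$. Put $m=\lceil N^{\alpha'/(2s)}\rceil$ and $\lambda=m^{-2s}$. Then $N\lambda^2m^{-D}\le N^{-\kappa}$ for some $\kappa>0$.

Draw $\omega_1,\dots,\omega_D$ independently and uniformly. Put $\zeta=\prod_d\xi_{\omega_d}(x_d)$ and $U=\sqrt\lambda Z\zeta$, where $Z$ is a random sign. By the Salem–Zygmund inequality, $\|\xi_{\omega_d}\|_\infty\le C\sqrt{\log m}$ for all $d$ with probability $1-o(1)$. On this event, for large $N$, we have $|U|\le1$ and $U\in\mathcal U_s$. Let the responses be signs with conditional mean $U(\boldsymbol x)$. One subject's record then has density
$$1+\lambda Y_1Y_2\zeta(\boldsymbol x_1)\zeta(\boldsymbol x_2)$$
with respect to the uniform law $\mathbb P_0$.

Fix a query $q$ with null mean $\pi_0$. Its true mean satisfies $\pi-\pi_0=\lambda\langle g,\zeta\otimes\zeta\rangle$, where
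$$g=\mathbb E_0[(q-\pi_0)Y_1Y_2\mid\boldsymbol x_1,\boldsymbol x_2],\qquad\|g\|^2\le\pi_0(1-\pi_0).$$
For an $m\times m$ matrix $A$,
$$\mathbb E(\omega'A\omega/m)^2\le\{(\operatorname{tr}A)^2+2\|A\|_F^2\}/m^2\le3\|A\|_F^2/m.$$
Thus the second moment operator of $\xi_\omega\otimes\xi_\omega$ has norm at most $3/m$. Taking the tensor product over $d$ gives $\mathbb E\langle g,\zeta\otimes\zeta\rangle^2\le(3/m)^D\|g\|^2$.

This inner product is a polynomial $f$ of degree at most $2D$ in independent signs. Such a polynomial satisfies
$$\mathbb P(|f|>t\|f\|_2)\le\exp(-Dt^{1/D}/e)\quad\text{for }t\ge(2e)^D$$
(O'Donnell, 2014, Theorem 9.23). Take $t=N^{\kappa/4}$. For large $N$, outside an event of this probability,
$$|\pi-\pi_0|^2\le\frac{\pi_0(1-\pi_0)}{4N}\le\frac{\pi(1-\pi)+|\pi-\pi_0|}{4N}.$$
Hence either $|\pi-\pi_0|\le1/N$ or $|\pi-\pi_0|^2\le\pi(1-\pi)/N$. In both cases $\pi_0$ is a valid answer.

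Let the oracle answer $\pi_0$ whenever this is valid, and $\pi$ otherwise. Consider the run of the algorithm in which every answer is the null mean. Its queries and its unit output $\hat\zeta$ are independent of the $\omega_d$. With $c=\kappa/(8D)$, a union bound shows that this is the actual run with probability $1-o(1)$. Moreover $\mathbb E\langle\hat\zeta,\zeta\rangle^2\le m^{-D}$. The error is therefore at least $\lambda/2\ge N^{-\alpha}$ with probability $1-o(1)$. Averaging over the $\omega_d$ gives a fixed field in $\mathcal U_s$ with the required property.

*(b)* Put $k=\lceil s\rceil$. Rescale a fixed piecewise polynomial $C^k$ profile to obtain $\chi:[0,1]\to[-1,1]$ with these properties:

- $\chi(1-x)=-\chi(x)$;
- $|\chi|=1$ outside a central interval of length $1/(2D)$;
- $\|\chi^{(k)}\|\le C_sD^k$.

Since $\chi$ is constant near the endpoints, integration by parts gives $\|\chi-\Pi_m\chi\|^2\le C_s^2D^{2k}m^{-2s}$. Let $\tau=c_sD^{-k}$ with $c_s\le1$ small enough. For a random sign $Z$, the field
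$$U=\tfrac12\tau Z\prod_{d\in S}\chi(x_d)$$
belongs to $\mathcal U_s$, and $\mathbb E\|U\|^2\ge\frac{\tau^2}4\big(1-\frac1{2D}\big)^D\ge\tau^2/8$.

Given a noisy parity $(\boldsymbol\sigma,b)$, draw the $x_d$ independently with densities $1+\sigma_d\chi$. Then $\boldsymbol x$ is uniform. Given $\boldsymbol x$, the $\sigma_d$ are independent with means $\chi(x_d)$. Consequently $Y=\tau Zb$ has conditional mean $U(\boldsymbol x)$ and variance at most $1$. Two parity samples and one sign $Z$ therefore simulate one subject, without knowledge of $S$.

Run the algorithm with $\Delta=\tau^2/32$. With probability at least $2/3$, its normalized output $\hat\zeta$ has squared correlation at least $3/4$ with $\prod_{d\in S}\chi(x_d)$. This product is fixed by $\Pi_{1,d}$ when $d\notin S$, and annihilated by $\Pi_{1,d}$ when $d\in S$. Hence $\|\Pi_{1,d}\hat\zeta\|^2$ is at least $3/4$ for $d\notin S$ and at most $1/4$ for $d\in S$. These norms are computable in polynomial time for separable and matrix product functions, and they reveal $S$. ∎
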